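# Predefined-Time Leaderless Consensus Over One-Way Links: The Exact Worst-Case Gain of Unit-Vector Sliding Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent sliding-mode protocol for predefined-time consensus under denial-of-service (DoS) attacks needs a switching gain $\eta$ only as large as the disturbance bound $\bar d$. Its switching term, however, uses data that travel against the direction of the links. This paper determines the cost of removing those data when agents in $\mathbb R^n$ push along the unit vector of their own sliding variable. For $N\ge5$ agents on any strongly connected digraph, the condition $\eta\sin(\pi/N)>\bar d$ and an explicit bound on the linear gain establish sliding before the realistic settling time and maintain consensus until the next attack. For maintaining consensus in any dimension $n\ge2$, the factor $1/\sin(\pi/N)$ is the exact worst case, and the directed ring is the only graph that attains it. The factor equals one precisely for scalar agents or detail-balanced graphs. On the ring, identical agents that switch on a linear combination of states up to $h\le N/8$ hops upstream still need a factor of order at least $N/h$. The analysis uses the mean width of the convex hull as a Lyapunov function, together with a sharp Gaussian inequality for convex cones.

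## I. Introduction

Scheduled cooperative maneuvers require agents to agree by a deadline and to stay in agreement afterwards. Time-varying gains enforce the deadline, and a switching term rejects disturbances once those gains are turned off. The authors in [1] introduced a realistic settling time that extends the deadline by the time lost to DoS attacks. Gopikannan, Kumar, and Sinha [2] carried this notion to disturbed leaderless second-order agents on strongly connected digraphs, under the minimal switching condition $\eta\ge\bar d$.

The switching term of [2] is $\eta\,\mathrm{sign}(\mathcal L^\top\Xi\mathbf S)$, where $\mathcal L$ is the Laplacian, $\Xi$ contains its left null vector, and $\mathbf S$ is the sliding variable. Because of the transpose, agent $i$ needs the sliding variables of the agents that listen to it. A one-way link does not deliver them. This raises a question: how much more gain is needed if each agent switches on its own $S_i$?

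For scalar agents, signum protocols were studied in [3] and, on general digraphs, in [4]. Necessary and sufficient conditions for a disturbed signum protocol on weighted digraphs appear in [5]. For vector agents, the unit vector $S_i/|S_i|$ is the natural replacement for the sign, since it needs no common coordinate frame. The work in [6] analyzed such direction-preserving protocols without disturbances. On a directed ring they reduce to cyclic pursuit, whose regular-polygon spirals are classical [7], [8]. The perimeter of the convex hull is a standard Lyapunov function for planar gathering [9]. For linear protocols, the Dmitriev–Dynkin theorem confines the Laplacian eigenvalues to $|\arg\lambda|\le\pi/2-\pi/N$, with equality for the ring [10], [11]. That spectral bound does not control a law that each agent normalizes separately. To our knowledge, none of these works determines the disturbance margin of the leaderless unit-vector law on digraphs.

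Our contributions are as follows. First, for $N\ge5$ and $n\ge2$, we prove that the worst-case ratio $\eta/\bar d$ needed to maintain agreement is $1/\sin(\pi/N)$, and that only the directed ring attains it. The accompanying settling-time bound holds under switching among strongly connected graphs and is attained for $N\ge8$. Second, we obtain a predefined-time protocol under DoS attacks that uses only in-neighbor data, and we show that its switching condition cannot be relaxed if sliding is to be guaranteed. Third, we characterize the graphs on which no extra gain is needed. Fourth, we quantify how much gain shaping, relaying, and the choice of a leader can help on the ring. The main new tool is Lemma 3, which extends the planar perimeter argument to every dimension without loss.

## II. Background and Problem Formulation

Let $\mathcal G$ be a weighted digraph on $\{1,\dots,N\}$, $N\geq2$. The weight $a_{ij}$ is positive if agent $i$ receives from agent $j\ne i$, and zero otherwise. For $\mathbf y=(y_1,\dots,y_N)\in(\mathbb R^n)^N$, write $(\mathcal L\mathbf y)_i=\sum_ja_{ij}(y_i-y_j)$. The Euclidean norm is $|\cdot|$ and its closed unit ball is $\mathbb B$. Throughout,
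$$\alpha=\pi/N,\qquad \sigma=\sin\alpha,\qquad \omega=e^{2\mathrm i\alpha}.$$

**Assumption 1.** The graph $\mathcal G$ is strongly connected.

**Lemma 1 ([12]).** *Under Assumption 1, there is a unique positive vector $\boldsymbol\xi$ with $\boldsymbol\xi^\top\mathcal L=0$ and $\sum_i\xi_i=1$. With $\Xi=\operatorname{diag}(\boldsymbol\xi)$,*
$$\lambda_{\mathcal G}:=\min\left\{\frac{\mathbf z^\top\Xi\mathcal L\mathbf z}{\mathbf z^\top\Xi\mathbf z}:\ \mathbf z\in\mathbb R^N\setminus\{0\},\ \boldsymbol\xi^\top\mathbf z=0\right\}>0.$$

The graph is *detail-balanced* if $\Xi\mathcal L$ is symmetric. By Kolmogorov's criterion [13], this holds exactly when every cyclic sequence of distinct vertices has the same product of weights in both directions. The graph is a *directed ring* if, after relabeling, agent $j$ receives only from agent $j+1$ modulo $N$, with arbitrary positive weights.

Let $g$ denote a standard Gaussian vector and $\Phi$ the standard normal distribution function. We use one case of Borell's extension of Ehrhard's inequality, namely that of two equal convex sets with coefficients $\tau/2$.

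**Lemma 2 ([14]; see also [15, Theorem 1]).** *For every closed convex set $K$ and every $\tau\ge1$,*
$$\Phi^{-1}\big(\mathbb P(g\in\tau K)\big)\ge\tau\,\Phi^{-1}\big(\mathbb P(g\in K)\big).$$

The agents obey
$$\dot x_i=v_i,\qquad \dot v_i=f_i+b_iu_i+d_i,\qquad |d_i(t)|\le\bar d, \tag{1}$$
where $x_i,v_i\in\mathbb R^n$, the drift $f_i$ and the invertible matrix $b_i$ are known, and $d_i$ is measurable. The attack model is that of [2]. Attacks are detectable, occupy half-open intervals, and disable all links. We write $\zeta(t)=0$ during attacks and $\zeta(t)=1$ otherwise. Let $|\Upsilon_A(0,t)|$ be the attacked time and $\mathcal N_A(0,t)$ the number of onsets in $[0,t]$.

**Assumption 2.** For some $\nu_1,\nu_3>1$ and $\nu_2,\nu_4\ge0$, one has $|\Upsilon_A(0,t)|\le t/\nu_1+\nu_2$ and $\mathcal N_A(0,t)\le t/\nu_3+\nu_4$ for all $t\ge0$.

Given $t_c>0$, the realistic settling time $t_c^F$ is the first $t$ with $t-|\Upsilon_A(0,t)|=t_c$. Following [1], [2], set
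$$\mathbf S=\mathcal L(\mathbf v+\gamma\mathbf x),\qquad \gamma(t)=\frac{c}{t_c+|\Upsilon_A(0,t)|-t}\quad(t<t_c^F),$$
and $\gamma=0$ for $t\ge t_c^F$. Define $\mathrm{Sgn}(z)=\{z/|z|\}$ for $z\neq0$ and $\mathrm{Sgn}(0)=\mathbb B$. With $k,\eta>0$ and $k_v\geq0$, we study the one-way protocol
$$u_i\in-b_i^{-1}\begin{cases}f_i+k\gamma S_i+\eta\,\mathrm{Sgn}(S_i),&\zeta=1,\\ f_i+k_vv_i+\eta\,\mathrm{Sgn}(v_i),&\zeta=0.\end{cases}\tag{2}$$
Solutions are locally absolutely continuous and satisfy the inclusion almost everywhere. They include all Filippov solutions [16].

After the deadline, and while communication is available, the velocities $\mathbf y=\mathbf v$ obey the *holding dynamics*
$$\dot y_i\in-\eta\,\mathrm{Sgn}\big((\mathcal L\mathbf y)_i\big)+\bar d\,\mathbb B. \tag{3}$$

**Definition 1.** System (3) achieves *robust agreement* if there is a constant $C_0$ such that every solution has $y_1(t)=\dots=y_N(t)$ for all $t\ge C_0\max_{i,j}|y_i(0)-y_j(0)|$. The *critical ratio* $\rho_n(\mathcal G)$ is the infimum of the ratios $\eta/\bar d$ for which this holds.

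Rescaling time shows that robust agreement depends only on $\eta/\bar d$ and persists when this ratio increases. If $\eta\le\bar d$, the disturbance can cancel the control, so $\rho_n(\mathcal G)\ge1$.

The transposed law of [2] attains this minimum in every dimension. Indeed, if $\mathrm{Sgn}$ in (3) is applied to $(\mathcal L^\top\Xi\mathbf S)_i$ with $\mathbf S=\mathcal L\mathbf y$, then $V=\frac12\sum_i\xi_i|S_i|^2$ satisfies $\dot V\le-(\eta-\bar d)\sum_i|(\mathcal L^\top\Xi\mathbf S)_i|$. Hence $\rho_n(\mathcal G)$ measures the price of giving up the reverse data.

**Problem.** Find the largest value of $\rho_n(\mathcal G)$ over strongly connected graphs with $N$ agents, and identify the graphs with the largest and the smallest value. Find gains for which (2) establishes $\mathbf S=0$ before $t_c^F$ and yields
$$\lim_{t\to(t_c^F)^-}(x_i-x_j)=\lim_{t\to(t_c^F)^-}(v_i-v_j)=0\quad\text{for all }i,j.\tag{4}$$

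## III. Main Results

We measure disagreement by the Gaussian mean width of the convex hull,
$$W(\mathbf y)=\sqrt{2\pi}\;\mathbb E\max_i\langle g,y_i\rangle .$$
This is a seminorm that is unchanged by a common translation. It equals the length of the hull on a line and half its perimeter in a plane. Keeping only two points in the maximum, and bounding the maximum by a Euclidean norm, gives
$$\max_{i,j}|y_i-y_j|\le W(\mathbf y)\le\sqrt{2\pi}\Big(\sum_i|y_i-y_0|^2\Big)^{1/2}\quad\text{for every }y_0\in\mathbb R^n.\tag{5}$$
The gradient of $W$ at a vertex of the hull is the Gaussian first moment of the normal cone there. The next lemma controls that moment. For a unit vector $e$, write $H_e=\{z:\langle z,e\rangle\ge0\}$.

**Lemma 3.** *Let $C\subseteq H_e$ be a closed convex cone with $p:=\mathbb P(g\in C)>0$, and let $M=\sqrt{2\pi}\,\mathbb E[g\mathbf 1_C(g)]$. Then*
$$|M|^2\le\langle M,e\rangle\le1,\qquad \langle M,e\rangle\ge\sin^2(\pi p).\tag{6}$$
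*If $|M|^2=\langle M,e\rangle$, then $C=H_e\cap H_f$ for some unit vector $f$.*

*Proof.* Let $f$ be a unit vector. Symmetry gives $\sqrt{2\pi}\,\mathbb E[|\langle g,f\rangle|\mathbf 1_{H_e}]=1$, and $\sqrt{2\pi}\,\mathbb E[g\mathbf 1_{H_e}]=e$. Writing the positive part of a number $a$ as $(|a|+a)/2$, we obtain
$$\langle M,f\rangle\le\sqrt{2\pi}\,\mathbb E\big[\langle g,f\rangle\mathbf 1_{H_e\cap H_f}\big]=\tfrac12\big(1+\langle e,f\rangle\big).\tag{7}$$
Since $f$ is arbitrary, $|2M-e|\le1$. This is the inequality $|M|^2\le\langle M,e\rangle$, and it implies $\langle M,e\rangle\le1$.

If equality holds, then $f=2M-e$ is a unit vector that gives equality in (7). Thus $C$ and $H_e\cap H_f$ differ by a null set. Both are closed convex sets of positive measure, so they coincide.

It remains to prove the last inequality in (6). If $p=1/2$, then $C=H_e$ and $M=e$. Otherwise $p<1/2$ and $n\ge2$. Choose a unit vector $e'\perp e$ and consider the wedge
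$$D=\{r(e'\cos\vartheta+e\sin\vartheta):r\ge0,\ 0\le\vartheta\le2\pi p\}+\{e,e'\}^\perp .$$
Polar coordinates give $\mathbb P(g\in D)=p$ and
$$\sqrt{2\pi}\,\mathbb E[\langle g,e\rangle\mathbf 1_D]=\tfrac12(1-\cos2\pi p)=\sin^2(\pi p).$$

Slice both cones at height $\langle z,e\rangle=s>0$ and view the slices in $e^\perp$. The slice of $D$ has Gaussian measure $\Phi(as)$, where $a=-\cot2\pi p$. The slice of $C$ is $sK$ for a fixed closed convex set $K$. Call its measure $q(s)$. The cones have equal measure, so
$$\int_0^\infty\big(q(s)-\Phi(as)\big)e^{-s^2/2}\,ds=0.\tag{8}$$
In particular, the set $\{s>0:q(s)\ge\Phi(as)\}$ is nonempty. By Lemma 2, if it contains $s$, it contains every larger number. Its infimum $s_0$ therefore satisfies $(s-s_0)(q(s)-\Phi(as))\ge0$ for all $s>0$. Integrating this inequality and using (8) yields
$$\langle M,e\rangle-\sin^2(\pi p)=\int_0^\infty s\big(q(s)-\Phi(as)\big)e^{-s^2/2}\,ds\ge0.\qquad\blacksquare$$

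**Lemma 4.** *Let $\mathbf y$ be locally absolutely continuous, and suppose that almost everywhere*
$$\dot y_i=-\eta_ie_i+d_i+w_i,\qquad e_i\in\mathrm{Sgn}\big((\mathcal L(t)\mathbf y)_i\big),\quad\eta_i(t)\ge\eta,\quad|d_i|\le\bar d,$$
*where each $\mathcal L(t)$ is the Laplacian of a strongly connected graph. For almost every $t$ with $W(\mathbf y)>0$, there are $\theta_1,\dots,\theta_N\in[0,\pi/2]$ with $\sum_i\theta_i\ge\pi$ such that*
$$\frac{d}{dt}W(\mathbf y)\le-\sum_i\big(\eta\sin^2\theta_i-\bar d\sin\theta_i\big)+W(\mathbf w).\tag{9}$$

*Proof.* An absolutely continuous function has zero derivative almost everywhere on its zero set. We may therefore fix a time at which $\dot{\mathbf y}$ exists, the equation holds, and coincident agents have equal derivatives.

Since $W(\mathbf y)>0$, the agents located at a given vertex of the hull form a proper subset of all agents. By strong connectivity, one of them has an in-neighbor located elsewhere. Choose one such agent for each vertex, and let $I$ be the set of chosen agents. The normal cones
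$$C_i=\{z:\langle z,y_i-y_j\rangle\ge0\text{ for all }j\},\qquad i\in I,$$
have nonempty interiors and partition $\mathbb R^n$ up to a null set. For $z$ in the interior of $C_i$, we have $\langle z,y_i-y_j\rangle>0$ whenever $y_j\ne y_i$, so $\langle z,(\mathcal L\mathbf y)_i\rangle>0$. Hence $e_i$ is a unit vector and $C_i\subseteq H_{e_i}$.

Let $p_i$ and $M_i$ be as in Lemma 3. For $g$ in the interior of $C_i$, the derivative of $\max_j\langle g,y_j\rangle$ is $\langle g,\dot y_i\rangle$. The difference quotients are bounded by a constant times $|g|$, so dominated convergence gives
$$\frac{d}{dt}W(\mathbf y)=\sum_{i\in I}\langle M_i,\dot y_i\rangle\le-\sum_{i\in I}\big(\eta\langle M_i,e_i\rangle-\bar d|M_i|\big)+W(\mathbf w).\tag{10}$$
Here we used $\sum_{i\in I}\langle M_i,w_i\rangle\le W(\mathbf w)$, which follows from $\langle g,w_i\rangle\le\max_j\langle g,w_j\rangle$.

Define $\theta_i$ by $\sin^2\theta_i=\langle M_i,e_i\rangle$ for $i\in I$, and put $\theta_i=0$ otherwise. Lemma 3 gives $|M_i|\le\sin\theta_i$ and $\theta_i\ge\pi p_i$. Since $\sum_{i\in I}p_i=1$, the claim follows. $\blacksquare$

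Set $\beta_N=2$ for $5\le N\le7$ and $\beta_N=N\sigma$ for $N\ge8$.

**Lemma 5.** *Let $N\ge5$, and let $\theta_1,\dots,\theta_N\in[0,\pi/2]$ satisfy $\sum_i\theta_i\ge\pi$. Then*
$$\sum_i\sin^2\theta_i\ge\sigma\sum_i\sin\theta_i,\qquad \sum_i\sin^2\theta_i\ge\sigma\beta_N.\tag{11}$$
*Equality in the first inequality forces $\theta_i=\alpha$ for all $i$.*

*Proof.* For $b\in\{0,\sigma\}$, let $\phi_b(\theta)=\sin^2\theta-b\sin\theta$. Its tangent line $\ell_b$ at $\alpha$ has positive slope. The second derivative $2-4\sin^2\theta+b\sin\theta$ is positive on $[0,\alpha]$ and changes sign exactly once on $[0,\pi/2]$.

Consequently, if $\phi_b(\bar\theta)>\ell_b(\bar\theta)$ for some $\bar\theta>\alpha$, then $\phi_b\ge\ell_b$ on $[0,\bar\theta]$, with equality only at $\alpha$. If all $\theta_i\le\bar\theta$, summing gives $\sum_i\phi_b(\theta_i)\ge N\phi_b(\alpha)$, with equality only if all $\theta_i=\alpha$.

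Take $b=\sigma$, so that $\phi_b(\alpha)=0$. For $N\ge6$, use $\bar\theta=\pi/2$. The quantity $\ell_\sigma(\pi/2)=\frac12(\pi/2-\alpha)\sin2\alpha$ increases with $\alpha\in(0,\pi/6]$. It is thus at most $\sqrt3\pi/12<1/2\le1-\sigma=\phi_\sigma(\pi/2)$.

For $N=5$, use $\bar\theta=4\pi/9$, where $\phi_\sigma>0.39$ and $\ell_\sigma<0.37$. If some $\theta_i$ exceeds $\bar\theta$, its term exceeds $0.39$, while each of the other four is at least $-\sigma^2/4$. The sum then exceeds $0.39-\sigma^2>0$. This proves the first inequality and its equality case.

Since $\sin\theta\ge2\theta/\pi$, we have $\sum_i\sin\theta_i\ge2$, which gives the second inequality for $N\le7$. For $N\ge8$, take $b=0$ and $\bar\theta=\pi/2$. The condition $\phi_0(\bar\theta)>\ell_0(\bar\theta)$ reads $\cot\alpha+2\alpha>\pi$. Its left side decreases on $(0,\pi/8]$ and equals $1+\sqrt2+\pi/4>\pi$ at $\pi/8$. $\blacksquare$

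For $N\ge5$ and $\eta\sigma\ge\bar d$, the first inequality in (11) shows that the sum in (9) is at least $(\eta-\bar d/\sigma)\sum_i\sin^2\theta_i$. The second then gives, almost everywhere on $\{W(\mathbf y)>0\}$,
$$\frac{d}{dt}W(\mathbf y)\le-\varepsilon+W(\mathbf w),\qquad\varepsilon:=\beta_N(\eta\sigma-\bar d).\tag{12}$$

**Theorem 1.** *Let $N\ge5$ and let Assumption 1 hold.*

*(a) If $\eta\sigma>\bar d$, then in every dimension each solution of (3) is in agreement for all*
$$t\ge\frac{W(\mathbf y(0))}{\beta_N(\eta\sigma-\bar d)}.\tag{13}$$
*This remains true under arbitrary switching among strongly connected graphs. For $N\ge8$ and $n\ge2$, the bound is attained on the directed ring.*

*(b) For every $n\ge2$,*
$$\rho_n(\mathcal G)\le\frac1{\sin(\pi/N)},$$
*with equality if and only if $\mathcal G$ is a directed ring.*

*Proof.* Inequality (12) with $\mathbf w=0$ gives (13). Together with (5), it gives the upper bound in (b).

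On a directed ring, identify a plane in $\mathbb R^n$ with $\mathbb C$. Take $y_j=Y(t)\omega^j$ with $Y(0)\ne0$, and $d_j=\bar d\,y_j/|y_j|$. The vector $(\mathcal L\mathbf y)_j$ is a positive multiple of $(1-\omega)y_j$, and
$$1-\omega=2\sigma(\sigma-\mathrm i\cos\alpha).\tag{14}$$
Thus (3) reduces to $\dot Y=(\bar d-\eta\sigma+\mathrm i\eta\cos\alpha)Y/|Y|$, so that
$$\frac{d}{dt}|Y|=\bar d-\eta\sigma.\tag{15}$$
If $\eta\sigma\le\bar d$, this classical solution never approaches agreement, which proves equality in (b) for the ring. If $\eta\sigma>\bar d$ and $N\ge8$, it attains (13), because $W=N\sigma|Y|$.

Now let $\mathcal G$ be any other graph, and take $\eta=1$ and $\bar d=\sigma$. We claim that $\dot W<0$ almost everywhere on $\{W>0\}$. Otherwise equality holds in (9), in (10), and in the first part of (11) at some time covered by Lemma 4. Then all $\theta_i=\alpha$. Hence all agents belong to $I$ and occupy distinct vertices, with $p_i=1/N$ and $|M_i|^2=\langle M_i,e_i\rangle$.

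By Lemma 3, $C_i=H_{e_i}\cap H_{e_i'}$ for a unit vector $e_i'$, and $e_i'\ne\pm e_i$ because $0<p_i<1/2$. By duality, the vectors $y_i-y_j$ generate the cone spanned by $e_i$ and $e_i'$. The positive combination $(\mathcal L\mathbf y)_i$ lies on its extreme ray through $e_i$. Therefore $y_i-y_j$ lies on that ray for every in-neighbor $j$. No three vertices are collinear, so each agent has exactly one in-neighbor. A strongly connected graph with this property is a directed ring, which proves the claim.

We finish with a compactness and homogeneity argument of the kind used in [17]. There exist $\bar d>\sigma$ and $q<1$ such that $W(\mathbf y(0))=1$ implies $W(\mathbf y(1))\le q$. If not, take solutions with disturbance bounds decreasing to $\sigma$, with $y_1(0)=0$, $W(\mathbf y(0))=1$, and $\liminf W(\mathbf y(1))\ge1$. They are uniformly bounded and Lipschitz on $[0,1]$. The right side of (3) is upper semicontinuous with compact convex values, so a subsequence converges to a solution with $\bar d=\sigma$ [16]. This limit contradicts the claim.

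Write $W(t)$ for $W(\mathbf y(t))$. System (3) is invariant under $\mathbf y(t)\mapsto\mathbf y(at)/a$ for $a>0$, so $W(t+W(t))\le qW(t)$. By iteration, $W$ has a zero in $[t,\,t+W(t)/(1-q)]$ for every $t$. In particular, $W$ cannot vanish at $t_0$ and be positive on an interval $(t_0,t_1]$, as one sees by letting $t\downarrow t_0$. Robust agreement thus holds for some $\bar d>\sigma$, and $\rho_n(\mathcal G)<1/\sigma$. $\blacksquare$

*Remark 1.* For $N=3,4$, the first inequality in (11) fails at $(\pi/2,\pi/4,\pi/4)$ and $(\pi/2,\pi/6,\pi/6,\pi/6)$. Padding with zero angles gives $\rho_n(\mathcal G)\le1/\sin(\pi/5)$, while (15) gives $\rho_n\ge1/\sin(\pi/N)$ on the ring for $n\ge2$. We do not determine the exact worst case for these two sizes.

We now return to the second-order agents. For $c>2$, put
$$\chi=1+\frac1c+\frac{c-1}{c-2},\qquad \kappa=\sqrt{\frac{2\pi}{\min_i\xi_i}}.$$

**Theorem 2.** *Consider (1)–(2) with $N\ge5$ under Assumptions 1 and 2.*

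*(a) Suppose that, with $\varepsilon$ as in (12),*
$$c>2,\qquad\eta\sigma>\bar d,\qquad k\lambda_{\mathcal G}>\chi\Big(1+\frac{\kappa(\eta+\bar d)}{\varepsilon}\Big).\tag{16}$$
*Then every solution has $\mathbf S=0$ on an interval $[t^*,t_c^F)$ with $t^*<t_c^F$. The limits (4) hold, the correction $k\gamma\mathbf S$ is bounded along the solution, and consensus persists from $t_c^F$ until the next attack.*

*(b) Suppose that $n\ge2$, $\mathcal G$ is a directed ring, and $\eta\sigma<\bar d$. For all $k>0$ and $c\ge2$, even without attacks, there are an initial state and an admissible disturbance for which each $|k\gamma S_i|$ is a positive constant on $[0,t_c)$. After the deadline, an arbitrarily small velocity disagreement can grow linearly at a rate independent of its size.*

*Proof.* (a) Only finitely many attacks start before $t_c^F$. Each ends before $t_c^F$, since attack-free time does not accumulate during an attack. The closed loop has linear growth on compact subintervals of $[0,t_c^F)$, so solutions do not escape there. It thus suffices to consider the final attack-free interval, on which $\gamma=c/r$ with $r=t_c^F-t$.

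Set $\mathbf y=\mathbf v+\gamma\mathbf x$, so that $\mathbf S=\mathcal L\mathbf y$. With $e_i\in\mathrm{Sgn}(S_i)$,
$$\dot{\mathbf x}=\mathbf y-\gamma\mathbf x,\qquad \dot{\mathbf y}=-k\gamma\mathcal L\mathbf y-\eta\mathbf e+\mathbf d+\mathbf w,\qquad\mathbf w=\gamma\mathbf y-\Big(1-\frac1c\Big)\gamma^2\mathbf x.\tag{17}$$
Define the seminorm $Q(\mathbf y)=(\sum_i\xi_i|y_i-\bar y|^2)^{1/2}$, where $\bar y=\sum_i\xi_iy_i$. Then $W\le\kappa Q$ by (5), and $Q(\mathbf d-\eta\mathbf e)\le\eta+\bar d$.

Let $X=\gamma^2Q(\mathbf x)$ and $Y=\gamma Q(\mathbf y)$. A prime denotes differentiation with respect to $\int\gamma\,dt$, which diverges at $t_c^F$. Lemma 1, (17), and $\dot\gamma=\gamma^2/c$ give, almost everywhere,
$$\begin{aligned}Y'&\le-\Big(k\lambda_{\mathcal G}-1-\frac1c\Big)Y+\Big(1-\frac1c\Big)X+\eta+\bar d,\\ X'&\le Y-\Big(1-\frac2c\Big)X.\end{aligned}$$
The coefficient matrix has nonnegative off-diagonal entries, negative trace, and determinant $(1-2/c)(k\lambda_{\mathcal G}-\chi)>0$. Comparison with the corresponding linear system yields
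$$\limsup Y\le Y_*:=\frac{\eta+\bar d}{k\lambda_{\mathcal G}-\chi},\qquad\limsup X\le\frac{cY_*}{c-2}.$$

Condition (16) says that $\kappa\chi Y_*<\varepsilon$. Choose $Y_1>Y_*$ with $\kappa\chi Y_1<\varepsilon$. From some $t_1<t_c^F$ onward, $Y\le Y_1$ and $X\le cY_1/(c-2)$. Hence
$$W(\mathbf w)\le\kappa Y_1\Big(\chi-\frac1c\Big)\ \text{ on }[t_1,t_c^F),\qquad W(\mathbf y(t_1))\le\frac{\kappa Y_1}{c}\,r(t_1).$$
Since $k\gamma S_i+\eta e_i=(\eta+k\gamma|S_i|)e_i$, Lemma 4 applies to (17). By (12), while $W(\mathbf y)$ is positive it decreases at rate at least $\varepsilon-\kappa Y_1(\chi-1/c)$, which exceeds $\kappa Y_1/c$. It therefore vanishes at some $t^*<t_1+r(t_1)=t_c^F$ and remains zero.

On $[t^*,t_c^F)$ we have $\mathcal L\dot{\mathbf x}=-(c/r)\mathcal L\mathbf x$. Thus $\mathcal L\mathbf x=O(r^c)$ and $\mathcal L\mathbf v=O(r^{c-1})$, which proves (4). The correction $k\gamma\mathbf S$ is continuous on $[0,t^*]$ and zero afterwards. The accelerations on $[t^*,t_c^F)$ are at most $\eta+\bar d$, so the state extends continuously to $t_c^F$. Theorem 1(a) then preserves velocity agreement, and hence position agreement, until the next attack.

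(b) Let $r=t_c-t$, $\Omega>0$, and $B=\eta\cos\alpha/\Omega$. Take
$$x_j=\frac{B}{c-2+\mathrm i\Omega}\,r^{2-\mathrm i\Omega}\omega^j.$$
Then $v_j+\gamma x_j=Br^{1-\mathrm i\Omega}\omega^j$, so $|k\gamma S_j|=2\sigma kcB\,a_{j,j+1}$ is a positive constant. By (14), this motion solves the closed loop for a disturbance $d_j=\dot v_j+k\gamma S_j+\eta S_j/|S_j|$ of modulus
$$\left|B\frac{(2-\mathrm i\Omega)(1-\mathrm i\Omega)}{c-2+\mathrm i\Omega}+kcB\,a_{j,j+1}(1-\omega)+\eta(\sigma-\mathrm i\cos\alpha)\right|.$$
As $\Omega\to\infty$, the first term tends to $\mathrm i\eta\cos\alpha$ and the second to zero. The modulus tends to $\eta\sigma<\bar d$, so the disturbance is admissible for large $\Omega$. The last assertion follows from (15). $\blacksquare$

*Remark 2.* The solution in (b) still satisfies (4). What fails below the threshold is the sliding mode, the vanishing of the correction that [2] obtains for $c>2$, and the stability of consensus after the deadline.

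The next theorem identifies when the reverse data can be dropped at no cost.

**Theorem 3.** *Let $N\ge2$ and let Assumption 1 hold. Then $\rho_n(\mathcal G)=1$ if and only if $n=1$ or $\mathcal G$ is detail-balanced.*

*Proof.* Sufficiency follows from familiar arguments (cf. [3], [4]). Let $\eta>\bar d$. If $n=1$, the hull has two vertices, each with $M_i=e_i$, and (10) gives $\dot W\le-2(\eta-\bar d)$.

If $\Xi\mathcal L$ is symmetric, then $E=\frac12\sum_i\xi_i\langle y_i,(\mathcal L\mathbf y)_i\rangle$ satisfies $\dot E\le-(\eta-\bar d)\sum_i\xi_i|(\mathcal L\mathbf y)_i|$. The last sum and $\sqrt E$ are seminorms with the same kernel. Hence $\sqrt E$ decreases at a rate bounded away from zero until it vanishes.

Now suppose that $n\ge2$ and $\mathcal G$ is not detail-balanced. We construct $\boldsymbol\psi\in\mathbb C^N$ with
$$\operatorname{Im}\Big(\bar\psi_j\sum_la_{jl}\psi_l\Big)>0\quad\text{for all }j.\tag{18}$$
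Choose a shortest cycle that violates Kolmogorov's criterion. Label it $1,\dots,m$, with $m\ge3$ and indices modulo $m$, so that $\prod_ja_{j,j+1}>\prod_ja_{j,j-1}$.

This cycle has no chord. Indeed, suppose $a_{rs}>0$ for nonconsecutive $r,s$. Let $F_1,B_1$ be the forward and backward weight products along the arc from $r$ to $s$, and $F_2,B_2$ those along the arc from $s$ to $r$. Minimality gives $F_1a_{sr}=B_1a_{rs}$ and $F_2a_{rs}=B_2a_{sr}$. The second identity forces $a_{sr}>0$. Multiplying the two gives $F_1F_2=B_1B_2$, a contradiction.

Choose $\delta>0$ with $\prod_j(a_{j,j-1}+\delta)=\prod_ja_{j,j+1}$. The cyclic recursion $a_{j,j+1}J_j=(a_{j,j-1}+\delta)J_{j-1}$ then has a positive solution. For $j\le m-1$, give $\psi_j$ the argument $\pi j/m$, and choose the moduli successively so that $\operatorname{Im}(\bar\psi_j\psi_{j+1})=J_j$ for $j\le m-2$. Since $\psi_1$ and $\psi_{m-1}$ are linearly independent over $\mathbb R$, some $\psi_m$ satisfies the same equations for $j=m-1$ and $j=m$. On the subgraph induced by the cycle, the left side of (18) equals $a_{j,j+1}J_j-a_{j,j-1}J_{j-1}>0$.

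Next suppose that (18) holds on the subgraph induced by a proper subset $U$. Some $j\notin U$ has an in-neighbor in $U$. The inequalities are strict, so after a small perturbation we may assume $z:=\sum_{l\in U}a_{jl}\psi_l\ne0$. Put $\psi_j=-\mathrm i\delta'z$ with $\delta'>0$. The new left side is $\delta'|z|^2>0$, and the earlier inequalities survive for small $\delta'$. Induction gives (18) on the whole graph.

By (18), $e_j:=(\mathcal L\boldsymbol\psi)_j/|(\mathcal L\boldsymbol\psi)_j|$ is defined and $\operatorname{Im}(\bar\psi_je_j)<0$. Take $\eta=1$. The rigid rotation $\mathbf y(t)=se^{\mathrm it}\boldsymbol\psi$ is produced by disturbances with
$$|d_j|^2=|\mathrm is\psi_j+e_j|^2=1+2s\operatorname{Im}(\bar\psi_je_j)+s^2|\psi_j|^2 .$$
For small $s>0$, all these values are below one. Hence $\rho_n(\mathcal G)>1$. $\blacksquare$

Finally, we ask whether a modified law can avoid the factor $1/\sigma\approx N/\pi$ on the directed ring. Allow a variable amplitude and a switching variable relayed from up to $h$ hops upstream:
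$$\dot y_j\in-\varphi_j(t,|z_j|)\,\mathrm{Sgn}(z_j)+\bar d\,\mathbb B,\qquad z_j=\sum_{l=0}^hc_ly_{j+l}.\tag{19}$$
Here $\varphi_j:[0,\infty)^2\to[0,\eta]$ is continuous. The real coefficients $c_l$ sum to zero and may have either sign.

**Theorem 4.** *Let $n\ge2$ and $N\ge5$, and suppose that the disagreement tends to zero along every solution of (19).*

*(a) If $z_j=y_j-y_{j+1}$ and the $\varphi_j$ are identical, then $\eta>\bar d/\sin(\pi/N)$.*

*(b) If $1\le h\le N/8$ and the $\varphi_j$ are identical, then $\eta>\bar d/(4h\tan(\pi/N))$.*

*(c) If $z_j=y_j-y_{j+1}$ and the $\varphi_j$ are arbitrary, then $\eta>2\bar d\cos(\pi/N)$.*

*Conversely, in the setting of (c), the choice $\varphi_N=0$ and $\varphi_j=\eta>2\bar d$ for $j<N$ gives agreement in finite time.*

*Proof.* Let $P(z)=\sum_lc_lz^l$, and first let the amplitudes be identical. Suppose that some $m\in\{1,\dots,N-1\}$ satisfies
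$$\operatorname{Re}P(\omega^m)\le(\bar d/\eta)\,|P(\omega^m)|.\tag{20}$$
Take $y_j=Y\omega^{mj}$ with $Y\ne0$, so that $z_j=P(\omega^m)y_j$. If $P(\omega^m)=0$, a constant $Y$ gives a solution. Otherwise the disturbance $d_j=\bar d\,y_j/|y_j|$ gives a solution with
$$\frac{d}{dt}|Y|=\bar d-\varphi\,\frac{\operatorname{Re}P(\omega^m)}{|P(\omega^m)|}\ge0.$$
Both cases contradict the hypothesis, so (20) fails for every such $m$. Taking $P(z)=1-z$ and $m=1$ proves (a).

For (b), we now know that $\operatorname{Re}P(\omega^m)>0$ for $1\le m<N$. Since $P(1)=0$, we can write
$$\operatorname{Re}P(e^{\mathrm i\theta})=(1-\cos\theta)T(\theta),\qquad T(\theta)=\tau_0+2\sum_{l=1}^{h-1}\tau_l\cos l\theta .$$
It follows that
$$P(e^{\mathrm i\theta})=(1-\cos\theta)\Big(\tau_0+2\sum_{l=1}^{h-1}\tau_le^{\mathrm il\theta}\Big)-\mathrm i\tau_0\sin\theta,\tag{21}$$
because both sides are polynomials in $e^{\mathrm i\theta}$ with real coefficients and the same real part.

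Discrete Fourier inversion gives $\tau_l=N^{-1}\sum_{m=0}^{N-1}T(2m\alpha)\cos(2lm\alpha)$, and $T(2m\alpha)>0$ for $m\ne0$. With $\bar\tau=\max_l|\tau_l|>0$, we obtain
$$\bar\tau\le\tau_0+\frac{2|T(0)|}{N}\le\tau_0+\frac{4h}{N}\bar\tau\le\tau_0+\frac{\bar\tau}{2}.$$
Thus $\bar\tau\le2\tau_0$. By (21), $P(\omega)$ lies in the disc with center $-\mathrm i\tau_0\sin2\alpha$ and radius $4h\tau_0(1-\cos2\alpha)$. The ratio of this radius to the modulus of the center is $4h\tan\alpha$. Hence $\operatorname{Re}P(\omega)\le4h\tan\alpha\,|P(\omega)|$, an inequality that is trivial if the ratio is at least one. Since (20) fails for $m=1$, (b) follows.

For (c), rotate the regular polygon $y_j=Re^{\mathrm i\Omega t}\omega^j$ at speed $s=R\Omega=\eta/(2\cos\alpha)$. By (14), the required disturbances satisfy
$$|d_j|^2=|\mathrm is+\varphi_j(\sigma-\mathrm i\cos\alpha)|^2=s^2-\varphi_j(\eta-\varphi_j)\le s^2 .$$
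The hypothesis therefore requires $s>\bar d$.

For the converse, agent $N$ moves at speed at most $\bar d$. The distance from agent $N-1$ to it decreases at rate at least $\eta-2\bar d$ while positive. The two agents then coincide and move at speed at most $\bar d$. The same argument applies in turn to agents $N-2,\dots,1$. $\blacksquare$

*Remark 3.* Agents that share coordinate axes can apply the scalar law to each coordinate. By Theorem 3, any Euclidean amplitude above $\sqrt n\,\bar d$ then maintains agreement. On the ring, the growth with $N$ is thus removed by reverse data (ratio $1$), by a designated leader (ratio $2$), or by a common frame (ratio $\sqrt n$).

## IV. Examples

The following values come from the theorems and from exact solutions; no numerical simulation is used.

Consider first the five-agent graph of [2], whose links are $5\to1$, $1\to2$, $2\to3$, $3\to4$, $1\to3$, $2\to5$, and $4\to5$. The transposed law requires agent 1 to evaluate $0.7\xi_1S_1-1.2\xi_2S_2-0.4\xi_3S_3$, although it receives only from agent 5. For the scalar agents considered there, Theorem 3 gives $\rho_1=1$. The graph is neither detail-balanced nor a ring, so for $n\ge2$ Theorems 1 and 3 give
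$$1<\rho_n<1/\sin(\pi/5)\approx1.701.$$

Next, consider $100$ planar agents on a two-way ring with equal weights, for which $\rho_2=1$. Suppose that one direction around the ring is jammed. The network remains strongly connected, but its critical ratio rises to $1/\sin(\pi/100)\approx31.84$. With $\eta=10\bar d$, (15) shows that an arbitrarily small regular polygon of velocities can expand at radial rate about $0.69\,\bar d$. By Theorem 1(a), the gain $\eta=32\bar d$ maintains agreement under every pattern of link losses that preserves strong connectivity.

Unequal weights have a similar effect. With forward weight $a$ and backward weight $b$, the regular polygon is an eigenvector of $\mathcal L$ with eigenvalue $(a+b)(1-\cos2\alpha)-\mathrm i(a-b)\sin2\alpha$. The computation leading to (15) then gives
$$\rho_2\ge\sqrt{1+\Big(\frac{a-b}{a+b}\Big)^2\cot^2\alpha},$$
which exceeds $10.6$ for $N=100$ and $a=2b$.

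## V. Conclusions

We determined the cost of replacing the transposed switching term in predefined-time leaderless consensus by a unit-vector term that uses only in-neighbor data. For at least five agents in dimension at least two, the worst-case critical ratio is $1/\sin(\pi/N)$, and only the directed ring attains it. The ratio is one exactly for scalar agents or detail-balanced graphs. Above the worst-case ratio, an explicit linear gain establishes sliding before the realistic settling time under DoS attacks of bounded duration and frequency. The exact worst case for three and four agents remains open, as does the best ratio achievable by identical agents with memory.
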